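# The Logic of Expected Distance and Set Distance Is Not Recursively Axiomatizable on Fully Supported Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Lee axiomatized linear reasoning about expected distances, and asked whether complete axioms exist when symbols for probability or distance are added. We show that once the distance between two events is added, there is no recursive axiomatization for spaces whose probability has full support. This holds for every class of such spaces that contains the unit interval, or one closed Riemannian manifold of positive dimension, or all finite grids of the interval. Validity is $\Pi^0_2$-complete over all fully supported spaces and $\Pi^0_1$-complete over the finite ones. The formulas use no quantifiers, products or nested operators. The support assumption is needed, since without it the logic is decidable.

## 1 Introduction

Quantifier-free logics of uncertainty usually have complete axioms and decision procedures. This is so for probability (Fagin, Halpern & Megiddo 1990) and for expectation (Halpern & Pucella 2002). The same is true of expressive modal logics of metric spaces, and decidability can survive when the radii are variables under linear constraints (Wolter & Zakharyaschev 2005).

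Lee (2006) joined the two subjects through the expected distance of an event,

$$ED(A)=\int_\Omega d(x,A)\,dP .$$

He proved that the axioms of doubt functions are complete for linear inequalities among these numbers. His language cannot say how far apart two events are, or how probable they are. He asked whether the languages with such symbols, $D$ and $Pr$, also have complete axioms. We read $D(A,B)$ as the usual infimum distance between sets.

We study the question for spaces of *full support*, in which every nonempty open set has positive probability. This is a standard convention for metric measure spaces. For a finite metric space it says that each point has positive probability. It has no effect on Lee's own logic (Theorem 11).

The closest negative results need more than we do, either from the language or from the space. The first-order theories of probability (Abadi & Halpern 1994) and of metric spaces (Kutz *et al.* 2003; Solovay, Arthan & Harrison 2012) are undecidable, but they quantify over individuals. Sheremet *et al.* (2005) encode Diophantine equations with a nested "closer than" operator on finite subsets of the real line. Their encoding is a precedent for ours. It depends on the ambient geometry, however, and their logic is decidable over general finite distance spaces.

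In this paper we give a negative answer to Lee's question for fully supported spaces, already for the language with $ED$ and $D$ alone. We construct a finite system of linear inequalities that forces one distance to be an integer multiple of another in every fully supported space. The system can be satisfied in an interval, in a closed Riemannian manifold and in finite grids. Hence no class of fully supported spaces containing one of these examples has a recursive axiomatization (Theorem 7). A second construction gives the exact degree of the logic of all fully supported spaces (Theorem 8).

## 2 Expected distance and set distance

A *space* is a triple $(\Omega,d,P)$, where $d\le 1$ is a pseudometric and $P$ is a Borel probability measure. A *model* is a space together with a Borel set for each primitive proposition. We use one letter for a propositional formula and for the set it denotes. The *atoms* of finitely many propositions are the conjunctions that contain each of them or its negation.

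**Definition 1.** *Put $r_A(x)=\inf_{y\in A}d(x,y)$ and*

$$ED(A)=\int r_A\,dP,\qquad D(A,B)=\inf_{x\in A,\,y\in B}d(x,y),\qquad Pr(A)=P(A).$$

*Every distance to the empty set is $1$. A formula of $\mathcal L^{ED,D}$ is a Boolean combination of linear inequalities, with rational coefficients, in the terms $ED(A)$ and $D(A,B)$. The languages $\mathcal L^{ED,Pr}$ and $\mathcal L^{ED,D,Pr}$ are defined in the same way.*

A logic is *recursively axiomatizable* if its valid formulas are recursively enumerable. We write $A\neq\emptyset$ for the inequality $D(A,A)\le0$. Each $r_A$ is 1-Lipschitz, and

$$r_{A\vee B}=\min(r_A,r_B),\qquad r_A+r_B\ge D(A,B). \tag{1}$$

Full support turns an averaged statement into a pointwise one.

**Lemma 1.** *Let $U$ be open in a fully supported space, and let $g\ge0$ be continuous on $U$. If $\int_U g\,dP\le0$, then $g=0$ on $U$.*

*Proof.* The set $\{x\in U: g(x)>0\}$ is open and null. □

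**Example 1.** *In a fully supported space, $ED(A)+ED(B)=D(A,B)$ says that $r_A+r_B=D(A,B)$ at every point. The two poles of a sphere have this property, whatever the probability is.*

## 3 Betweenness principle

We need to impose the equation of Example 1 on only a part of the space. Fix an integer $m\ge1$, to be specified in Lemma 3.

**Definition 2.** *Let $U,A,B$ be propositional formulas and $s$ a linear term. Take fresh propositions $F_0,\dots,F_m,G_0,\dots,G_m$. Then $\mathrm{Btw}(U,A,B,s)$ is the conjunction of the following.*

- B1. $D(F_i,G_i)\ge s$ for $0\le i\le m$.
- B2. $ED(\bigvee_i F_i)+\sum_{\emptyset\ne I\subset\{0,\dots,m\}}(-1)^{|I|+1}ED(\bigvee_{i\in I}G_i)\le s$.
- B3. $D\big(U,\ (F_0\wedge\neg A)\vee(G_0\wedge\neg B)\vee F_1\vee\dots\vee F_m\big)>s$.

By the alternating min-max identity (Lee 2006, Theorem 1), the left side of B2 is the integral of

$$g=\min_i r_{F_i}+\max_i r_{G_i}.$$

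**Lemma 2.** *If a fully supported model satisfies $\mathrm{Btw}(U,A,B,s)$, then $s<1$ and $r_A+r_B\le s$ on $U$.*

*Proof.* B3 gives $s<1$. By B1 and (1), $g\ge\min_i(r_{F_i}+r_{G_i})\ge s$. So $g=s$ everywhere, by B2 and Lemma 1.

Let $x\in U$. Both summands of $g(x)$ are at most $s$. By B3, the minimum is attained at $i=0$, so $r_{F_0}(x)+r_{G_0}(x)\le s$. By B3 again,

$$r_{F_0}(x)=r_{F_0\wedge A}(x)\ge r_A(x),\qquad r_{G_0}(x)=r_{G_0\wedge B}(x)\ge r_B(x).\qquad\square$$

We will satisfy this formula in two kinds of spaces.

**Definition 3.** *A space has* type I *if there are $\lambda>0$ and a surjection $\rho:\Omega\to[0,\lambda]$ with*

$$d\big(x,\rho^{-1}(t)\big)=|\rho(x)-t|\qquad(x\in\Omega,\ 0\le t\le\lambda). \tag{2}$$

*It has* type II *if it is a connected closed Riemannian manifold of positive dimension, with its geodesic distance.*

The probability plays no role in this definition. Intervals, cubes and Euclidean balls of diameter at most $1$ have type I. So does the simplex of distributions on two or more outcomes under total variation, with $\rho$ the probability of one outcome.

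In type II we let $\rho$ be the distance from a base point and take $\lambda>0$ below the injectivity radius of the manifold. Then (2) holds again, since a minimizing geodesic from the base point can be shortened or prolonged to length $t$.

In both types $\rho$ is 1-Lipschitz. For $E\subset[0,\lambda]$ write $\hat E=\rho^{-1}(E)$. For nonempty $E,E'$ we have $r_{\hat E}(x)=\operatorname{dist}(\rho(x),E)$ and $D(\hat E,\hat E')=\operatorname{dist}(E,E')$.

**Lemma 3.** *For each space of type I or II there is an $m$, equal to $1$ in type I, with the following property. Let $s>0$ and $c\in\mathbb R$. Let $\emptyset\ne U\subset(3s,\lambda-3s)$ and $A,B\subset[0,\lambda]$ be finite. Suppose that each $u\in U$ lies in an interval $(t,t+s)$ with $t\in A\cap(c+2s\mathbb Z)$ and $t+s\in B$. Then the fresh propositions can be interpreted so that $\mathrm{Btw}(\hat U,\hat A,\hat B,s)$ holds.*

*Proof.* We always take $G_i=\{r_{F_i}\ge s\}$, so B1 holds and $r_{G_i}\ge s-r_{F_i}$. Call $F_i$ *good* if $r_{G_i}=\max(0,s-r_{F_i})$. The empty set is good. If all the $F_i$ are good and every point is within $s$ of their union, then $g=s$ everywhere, and B2 holds.

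Let $E=(c+2s\mathbb Z)\cap[s,\lambda-s]$ and $F_0=\hat E$. This set is good by (2), since the levels $t\pm s$ with $t\in E$ lie in $G_0$. Every point with $2s\le\rho\le\lambda-2s$ is within $s$ of $F_0$.

In type I, let $F_1=\rho^{-1}\{0,2s,\lambda-2s,\lambda\}$. The remaining points are within $s$ of $F_1$. Since $\lambda>6s$, the levels $s,3s,\lambda-3s,\lambda-s$ lie in $G_1$, so $F_1$ is good.

In type II, take a maximal $s$-separated subset of $\{r_{F_0}>s\}$. Comparing volumes of balls gives a bound $m$, independent of $s$, on the number of its points in a ball of radius $2s$. Greedy coloring splits it into $2s$-separated sets $F_1,\dots,F_m$. The remaining points are within $s$ of their union, by maximality. Suppose that $y\in F_i$ and $d(x,y)<s$. Prolong the minimizing geodesic from $y$ through $x$ to length $s$. Its endpoint lies in $G_i$, so $F_i$ is good.

It remains to check B3. On $F_1,\dots,F_m$ we have $\rho\le2s$ or $\rho\ge\lambda-2s$. Now let $u\in(t,t+s)$ as in the hypothesis. Both $t$ and $t+2s$ belong to $E$. In the interval $(t-s,t+2s)$, the only point of $E$ is $t\in A$, and the only point at distance at least $s$ from $E$ is $t+s\in B$. So $\rho$ avoids this interval on $F_0\setminus\hat A$ and on $G_0\setminus\hat B$. Since $U$ is finite and $\rho$ is 1-Lipschitz, B3 follows. □

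## 4 Vernier scales

Suppose that we walk in steps of length $h$ beside a ruler whose marks are $h+e/4$ apart. After $4N$ steps, our distance to the next mark has changed by $Ne$. In a general metric space the triangle inequality gives only a lower bound on this change. Using both $e$ and $-e$ makes the count exact. Subscripts of propositions in this section are read modulo $4$.

**Definition 4.** *Let $h,\delta,a,\delta',a'$ be linear terms. Take fresh propositions $S,Z,U_j,W_j$. Put $T_0=U_0\vee Z$, and $T_j=U_j$ for $j=1,2,3$. The formula $\mathrm{Ver}(h;\delta,a;\delta',a')$ has the following conjuncts.*

- V1. $S\wedge U_0\ne\emptyset$.
- V2. $D(U_j,W_j)\ge h$ and $\mathrm{Btw}(U_j,W_j,T_{j+1},2h)$ for all $j$.

*For each of the four pairs $(e,b)=\pm(\delta,a),\ \pm(\delta',a')$, it has further fresh propositions $M_0,\dots,M_3$ and the following conjuncts, where $s=h+e/4$.*

- V3. $D(M_{j-1},M_{j+1})\ge2s$ and $\mathrm{Btw}(T_j,M_{j-1},M_j,s)$ for all $j$.
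- V4. $D(S,M_0)\ge h/2$ and $D(Z,M_3)\ge s-h/2-b$.

**Lemma 4.** *If a fully supported model satisfies $\mathrm{Ver}(h;\delta,a;\delta',a')$ and $\delta>0$, then $a=N\delta$ and $a'=N\delta'$ for some integer $N\ge1$.*

*Proof.* By V2 and Lemma 2, $0\le r_{T_{j+1}}\le h<1$ on $U_j$. Fix $0<\varepsilon<1$ and choose $x_0\in S\wedge U_0$. As long as $x_t\in U_t$, choose $x_{t+1}\in T_{t+1}$ with

$$d(x_t,x_{t+1})\le h+\varepsilon2^{-t-1}.$$

The walk can stop only at a time $4N>0$ with $x_{4N}\in Z$.

Fix one of the pairs $(e,b)$ and put $u_t=r_{M_t}(x_t)$. By V3, (1) and Lemma 2,

$$r_{M_{t+1}}(x_t)\ge2s-r_{M_{t-1}}(x_t)\ge s+u_t .$$

Hence $u_{t+1}\ge u_t+s-d(x_t,x_{t+1})$. Since $u_0\ge h/2$ by V4,

$$u_t\ge h/2+te/4-\varepsilon. \tag{3}$$

Take $e=\delta$. Since $u_t\le1$, the walk stops, and $N\le2/\delta$.

For each pair, V3 and V4 give

$$u_{4N}\le s-r_{M_3}(x_{4N})\le h/2+b .$$

So $Ne\le b+\varepsilon$ by (3). Both signs occur, and therefore $|N\delta-a|\le\varepsilon$ and $|N\delta'-a'|\le\varepsilon$. The bound on $N$ does not depend on $\varepsilon$, so a single $N$ works for arbitrarily small $\varepsilon$. □

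**Lemma 5.** *Take a model on a space of type I or II, with $m$ from Lemma 3. Suppose that for an integer $N\ge1$,*

$$a=N\delta,\qquad a'=N\delta',\qquad |a|,|a'|<h/2,\qquad (4N+6)h<\lambda/2 .$$

*Then the fresh propositions can be interpreted so that $\mathrm{Ver}(h;\delta,a;\delta',a')$ holds.*

*Proof.* We describe finite subsets of $[0,\lambda]$ and use their preimages under $\rho$. Put $x_t=\lambda/2+th$ for $0\le t\le4N$. These numbers lie in $(6h,\lambda-6h)$. Let

$$S=\{x_0\},\quad Z=\{x_{4N}\},\quad U_j=\{x_t:t<4N,\ t\equiv j\},\quad W_j=U_j-h .$$

Then V1 holds, and V2 follows from Lemma 3.

For a pair $(e,b)$ we have $0<s<2h$. Put $y_t=x_0+h/2+ts$ for $-1\le t\le4N$, and $M_j=\{y_t:t\equiv j\}$. Since $N|e|=|b|<h/2$, both

$$y_t-x_t=h/2+te/4\qquad\text{and}\qquad x_t-y_{t-1}=h/2-(t-1)e/4$$

are positive for $0\le t\le4N$. So V3 follows from Lemma 3. Both parts of V4 hold with equality. □

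## 5 Lipschitz functions as distances

A vernier describes a finite count. To describe infinite computations we translate conditions on Lipschitz functions into the logic.

**Definition 5.** *A* system *consists of an integer $R\ge1$ and finitely many conditions of the following forms. Here $U,V$ are propositional formulas and $e,f,g$ are function symbols.*

- S1. $U\ne\emptyset$.
- S2. $\inf_Uf\ge a$, or $\inf_Uf>a$, or $\sup_Uf\le a$, for a rational $a\in[-R,R]$. These hold if $U$ is empty.
- S3. $f=g$ on $U$.
- S4. $V\neq\emptyset$ and $e=\operatorname{dist}(\cdot,V)$.
- S5. $f-g=2e$ on $U$. This is allowed only if, for some $V$, the system contains S4 for $e,V$ and the condition "$f=g$ on $V$".

*A* solution *is a nonempty pseudometric space $X$, with subsets for the propositions and 1-Lipschitz functions $X\to[-R,R]$ for the symbols, in which the conditions hold. It is* discrete *if $X$ is countable and all distances between distinct points lie in $[1,R]$.*

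**Lemma 6.** *From a system one can compute a formula $\Phi$ of $\mathcal L^{ED,D}$ with two properties.*

1. *If $\Phi$ has a fully supported model, the system has a solution.*
2. *If the system has a discrete solution, $\Phi$ has a fully supported model.*

*Proof.* For each integer $-R\le c<R$ and each $U$ in the system, add two symbols, with conditions S2 that force them to equal $c$ and $c+1_U$. A discrete solution extends to these symbols. Let $f_1,\dots,f_k$ be all the symbols. We use $Pr$ at first and remove it at the end.

*The formula.* Take fresh propositions $A_i,B_i$ for $1\le i\le k$, called anchors. Let $C$ be the complement of their union, and replace each formula $U$ of the system by $U\wedge C$. For distinct anchors $A,A'$ and for all $i$, assert

$$Pr(A)=\tfrac1{4k},\quad D(A,A')\ge\tfrac12,\quad D(A,C)\ge\tfrac14,\quad ED(A_i)+ED(B_i)=D(A_i,B_i)=1 .$$

Consider a fully supported model of these assertions. The set $C$ is open and $P(C)=1/2$. By Lemma 1, $r_{A_i}+r_{B_i}=1$ everywhere. Put $\kappa=1/(4R)$ and $X=(C,d/\kappa)$, and define on $X$

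$$f_i=(r_{A_i}-\tfrac12)/\kappa=(\tfrac12-r_{B_i})/\kappa .$$

These functions are 1-Lipschitz with values in $[-R,R]$. We now add conjuncts that make $X$ a solution.

S1 is already a formula. The three forms of S2 for $f_i$ become

$$D(U,A_i)\ge\tfrac12+\kappa a,\qquad D(U,A_i)>\tfrac12+\kappa a,\qquad D(U,B_i)\ge\tfrac12-\kappa a .$$

In particular each $U$ of the original system is open, because $1_U$ is one of the $f_i$.

The function $r_{A_i}$ is $0$ on $A_i$, $1$ on $B_i$ and $1/2$ on every other anchor. So $\int_C\min_{i\in I}f_i\,dP$ is a known affine function of $ED(\bigvee_{i\in I}A_i)$. For any $t:C\to[-R,R]$ we have

$$1_U\cdot(t+R)=\sum_{c=-R}^{R-1}\big(\min(t,c+1_U)-\min(t,c)\big).$$

Apply this to $t=\min_{i\in I}f_i$ and to $t=0$, and subtract. It follows that $\int_U\min_{i\in I}f_i\,dP$ is an affine combination of $ED$ terms. We may therefore translate S3, S4 and S5 respectively by

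$$\int_U\big(f+g-2\min(f,g)\big)\,dP=0,$$

$$V\ne\emptyset,\quad e=0\text{ on }V\ \text{(by S2)},\quad ED(V)=\kappa\int_Ce\,dP+\frac1{4k}\sum_{A\text{ anchor}}D(A,V),$$

$$\int_U(2e-f+g)\,dP=0 .$$

The first integrand is $|f-g|$. In the second line, $r_V\ge\kappa e$ on $C$ by the Lipschitz property, and $r_V\ge D(A,V)$ on each anchor $A$. In the third, $f-g\le2\operatorname{dist}(\cdot,V)=2e$, since $f=g$ on $V$. In each case Lemma 1 gives the required condition. This proves the first property.

*The model.* Given a discrete solution, multiply its metric by $\kappa$ and add one point for each anchor. For $x\in X$ put

$$d(x,A_i)=\tfrac12+\kappa f_i(x),\qquad d(x,B_i)=\tfrac12-\kappa f_i(x).$$

Put $d(A_i,B_i)=1$, and let all other pairs of anchors have distance $1/2$.

Distances inside $X$ are at most $1/4$, and those from $X$ to the anchors lie in $[1/4,3/4]$. Together with the Lipschitz property and $d(x,A_i)+d(x,B_i)=1$, this gives the triangle inequality. Give each anchor mass $1/(4k)$, and divide the rest so that each point of $X$ has positive mass. All conjuncts hold, and distinct points are at least $\kappa$ apart.

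*Removing $Pr$.* Add a fresh proposition $Q$, and let $\alpha$ range over the atoms of all the propositions. Assert $D(\alpha,\neg\alpha)\ge\kappa$ for each $\alpha$, and $\sum_\alpha ED(\neg\alpha)\le\kappa$. The first assertions give $ED(\neg\alpha)\ge\kappa P(\alpha)$, so the last forces equality for every $\alpha$. Each $Pr$ term can thus be replaced by a combination of $ED$ terms.

To satisfy the new conjuncts, take the product of the model above with two equally likely points at distance $\kappa$, under the maximum metric. Let $Q$ be one of the two copies. The old terms keep their values. □

## 6 Axiomatizing expected distance with set distance

### 6.1 Incompleteness

**Theorem 7.** *Let $\mathcal C$ be a class of fully supported spaces. Suppose that $\mathcal C$ contains a space of type I or II, or that for every $L\ge1$ it contains the grid $\{0,1/L,\dots,1\}\subset\mathbb R$ with some probability. Then validity of $\mathcal L^{ED,D}$ over $\mathcal C$ is $\Pi^0_1$-hard, and the logic is not recursively axiomatizable. Hardness holds already for negated conjunctions of linear inequalities in a fixed finite set of propositions.*

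*Proof.* Let $H$ be a $\Sigma^0_1$-complete set of positive integers. Every recursively enumerable set is Diophantine (Matiyasevich 1970). So there is a finite list of equations of the forms

$$n_i=1,\qquad n_i+n_j=n_l,\qquad n_in_j=n_l$$

that has a solution in positive integers with $n_1=n$ if and only if $n\in H$.

Choose $m$ by Lemma 3 for the given space, or $m=1$ for the grids. Let each of $h,\delta,a_1,a_2,\dots$ be the $D$ term of its own fresh pair of propositions. The formula $\Phi_n$ asserts $\delta>0$, $a_1=n\delta$, and $\mathrm{Ver}(h;\delta,a_i;\delta,a_i)$ for each unknown $n_i$. For the three forms of equation it asserts, respectively,

$$a_i=\delta,\qquad a_i+a_j=a_l,\qquad \mathrm{Ver}(h;\delta,a_i;a_j,a_l).$$

Only the conjunct $a_1=n\delta$ depends on $n$.

Suppose that $\Phi_n$ holds in some fully supported model. By Lemma 4, the ratios $a_i/\delta$ are positive integers that solve the equations. So $n\in H$.

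Conversely, let $(n_i)$ be a solution with $n_1=n$, and take a space of type I or II. Choose a rational $h>0$ with $(4\max n_i+6)h<\lambda/2$. Then choose a rational $\delta>0$ with $\delta\max n_i<h/2$, and put $a_i=n_i\delta$. Each of these values $v$ is realized by the pair $\rho^{-1}(0),\rho^{-1}(v)$. By Lemma 5, $\Phi_n$ is satisfiable in the space.

For the grids, carry out this construction in $[0,1]$ with $\rho$ the identity. Every proposition is then a finite union of closed intervals, possibly degenerate, with rational endpoints. Restrict the propositions to a grid containing all the endpoints. The functions $r_{F_i},r_{G_i}$ do not change at grid points, so B2 still holds. The terms $h,\delta,a_i$ and the condition V1 do not change. Every other $D$ term is only bounded from below, and restriction cannot decrease it.

Thus $\neg\Phi_n$ is valid over $\mathcal C$ if and only if $n\notin H$. □

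The theorem applies, for example, to the finite metric spaces with uniform distribution, to the fully supported geodesic spaces, and to $[0,1]$ with Lebesgue measure taken alone.

### 6.2 The exact degree

**Theorem 8.** *The following hold for $\mathcal L^{ED,D}$ and for $\mathcal L^{ED,D,Pr}$.*

1. *Validity over all fully supported spaces is $\Pi^0_2$-complete. The same formulas are valid over the fully supported compact metric spaces.*
2. *Validity over the finite fully supported spaces is $\Pi^0_1$-complete.*

*Proof.* Satisfiability in a fully supported space with a given finite number of points is a sentence about the real field, so it is decidable (Tarski 1951). Together with Theorem 7, this proves the second part.

Counter machines compute all partial recursive functions (Minsky 1967). Hence it is $\Sigma^0_2$-complete to decide whether such a machine runs forever on some input (Rogers 1967). Lemma 6 and Lemma 9 below reduce this problem to satisfiability. Lemma 10 gives the matching upper bound and the statement about compact spaces. □

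**Lemma 9.** *From a counter machine one can compute a system that has a discrete solution if the machine runs forever on some input, and no solution otherwise.*

*Proof.* Let the counters be $1,\dots,\ell$. An instruction increments a counter, or tests it for zero and decrements it if it is nonzero, or halts. The input is in counter $1$, and the other counters start at zero. We may assume that the program begins with a loop that empties counter $1$ into another counter.

Code the states by distinct rationals in $[1,2]$, and the counter value $n$ by $1+2^{-n}$. Such codings are familiar from hybrid automata (Henzinger *et al.* 1998). A configuration becomes a vector $(v_0,\dots,v_\ell)\in[1,2]^{\ell+1}$.

Each branch $\tau$ of an instruction on counter $i$ gives a closed relation between $v,w\in[1,2]^{\ell+1}$. It prescribes $v_0$ and $w_0$, leaves the other counters unchanged, and requires

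$$2w_i=v_i+1\ \ \text{(increment)},\qquad 2v_i=w_i+1\ \ \text{(decrement)},\qquad v_i=w_i=2\ \ \text{(zero)}.$$

Let $\mathcal R$ be the union of these relations. The code of a halting configuration has no $\mathcal R$-successor. The only successor of any other code is the code of the next configuration.

Call $v$ *initial* if $v_0$ codes the initial state, $v_1>1$, and $v_i=2$ for $i\ge2$. On an infinite $\mathcal R$-path from an initial vector, the opening loop doubles $v_1-1$ until it is exactly $1$. So that vector codes an input. Hence such a path exists if and only if the machine runs forever on some input.

*The system.* Take $R=4$ and propositions $S,X_1,X_3,Y_1,\dots,Y_\ell$, together with $I_{j\tau}$ for $j=0,2$ and each branch $\tau$. Put $X_j=\bigvee_\tau I_{j\tau}$ for $j=0,2$, and $X_*=X_0\vee X_2$. The index $j$ is read modulo $4$. The index $i$ ranges over $0,\dots,\ell$, except in C4, where $i\ge1$.

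- C1. $1\le v_i,w_i\le2$ on $X_*$.
- C2. For all $j$: $e_j=\operatorname{dist}(\cdot,X_{j+1})$ as in S4, and $p_{ij}=q_{ij}$ on $X_{j+1}$. On $X_j$, $e_j=1$ and $p_{ij}-q_{ij}=2e_j$.
- C3. For $j=0,2$: $q_{ij}=w_i$ on $X_j$, $\ p_{i,j+1}=p_{ij}$ on $X_{j+1}$, and $v_i=p_{i,j+1}$ on $X_{j+2}$.
- C4. $e_i'=\operatorname{dist}(\cdot,Y_i)$ as in S4, and $f_i=g_i$ on $Y_i$. On $X_*$, $g_i=-1$ and $f_i-g_i=2e'_i$.
- C5. On $I_{j\tau}$, the equations of $\tau$. Here the increment equation is written as $f_i=v_i,\ e_i'=w_i$, and the decrement equation as $f_i=w_i,\ e'_i=v_i$.
- C6. $S\wedge X_0\ne\emptyset$. On this set $v_0$ codes the initial state, $\inf v_1>1$, and $v_i=2$ for $i\ge2$.

*From a solution to a run.* By C1, C4 and C5, $(v(x),w(x))\in\mathcal R$ for all $x\in X_*$. Let $x\in X_j$ and $\varepsilon>0$. By C2 there is $y\in X_{j+1}$ within $1+\varepsilon$ of $x$. Since $p_{ij}$ and $q_{ij}$ are 1-Lipschitz, their common value at $y$ is within $\varepsilon$ of

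$$p_{ij}(x)-1=q_{ij}(x)+1 .$$

Apply this twice, starting from $x\in X_*$, and use C3. We get $z\in X_*$ with $\|v(z)-w(x)\|_\infty\le2\varepsilon$.

So $w(x)$ lies in the closure $K$ of $v(X_*)$. Since $K$ is compact and $\mathcal R$ is closed, every point of $K$ has an $\mathcal R$-successor in $K$. By C6, $K$ contains an initial vector, and this vector starts an infinite path.

*From a run to a discrete solution.* Take a path $x_0,x_1,\dots$ with unit edges. Let $X_j=\{x_t:t\equiv j\}$ and $S=\{x_0\}$. At $x_{2n}$, let $v$ and $w$ code configurations $n$ and $n+1$ of the run, and put the point in the set $I_{j\tau}$ of the branch taken.

Give $f_i(x_{2n})$ the value required by C5, or $1$ if none is required. For each counter $i$, attach to $x_{2n}$ a leaf in $Y_i$ by an edge of length $(f_i(x_{2n})+1)/2\in[1,3/2]$. At this leaf put $f_i=g_i=(f_i(x_{2n})-1)/2$, and put $g_i(x_{2n})=-1$. Use the tree metric truncated at $4$, and let $e_j,e_i'$ be the required distance functions.

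For even $t$, put $w=w_i(x_t)$ and define

$$(p_{it},q_{it})=(w+2,\,w)\text{ at }x_t,\qquad (p_{it},q_{it})=(w+1,\,w+1)\text{ at }x_{t+1},$$

$$(p_{i,t+1},q_{i,t+1})=(w+1,\,w-1)\text{ at }x_{t+1},\qquad (p_{i,t+1},q_{i,t+1})=(w,\,w)\text{ at }x_{t+2}.$$

Also put $p_{i3}=q_{i3}=v_i$ at $x_0$.

Each of the partially defined functions has its values in a subinterval of $[-4,4]$ of length $2$. Along an edge it changes by at most the length of the edge, and nonadjacent vertices are at least $2$ apart. So it is 1-Lipschitz, and it has a 1-Lipschitz extension with values in $[-4,4]$ (McShane 1934). Conditions C1–C6 hold by construction. □

**Lemma 10.** *Satisfiability of $\mathcal L^{ED,D,Pr}$ in fully supported spaces is $\Sigma^0_2$. A formula that is satisfiable in such a space is satisfiable in a fully supported compact metric space.*

*Proof.* There are finitely many choices of a disjunct of the disjunctive normal form, and of the atoms that are to be nonempty. Fix one choice and number these atoms $1,\dots,n$. For $z\in[0,1]^n$ put

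$$\Gamma_i(z)=\Big(\mathbf e_i,\ \big(\min_{j\in I}z_j\big)_{\emptyset\ne I\subset\{1,\dots,n\}}\Big),$$

where $\mathbf e_i$ is the $i$th unit vector of $\mathbb R^n$. In a model, let $r=(r_1,\dots,r_n)$, and let $\gamma(x)=\Gamma_i(r(x))$ for $x$ in atom $i$. The mean of $\gamma$ determines all $Pr$ and $ED$ terms.

A *certificate* consists of compact sets $K_i\subset\{z\in[0,1]^n:z_i=0\}$, not all empty, a vector $b$ with entries in $[0,1]$, and a rational $\varepsilon>0$. With $K=\bigcup K_i$ and $J=\bigcup\Gamma_i(K_i)$, it must satisfy the following.

- K1. For each $z\in K$ and each $j$, some $z'\in K$ has $z'_j=0$ and $\|z-z'\|_\infty\le z_j$.
- K2. $b+\varepsilon(b-y)\in\operatorname{conv}J$ for all $y\in J$.
- K3. The disjunct holds, with margin at least $\varepsilon$ in its strict inequalities, when $Pr$ and $ED$ are read from $b$ and the distance between atoms $i,j$ is $\min_{z\in K}(z_i+z_j)$.

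*From a model to a certificate.* Let $K_i$ be the support of the image under $r$ of $P$ restricted to atom $i$. Let $b$ be the mean of $\gamma$. By full support, $K$ is the closure of $r(\Omega)$. K1 follows from compactness and the fact that $r$ is 1-Lipschitz. The expression in K3 is the true distance between the atoms, by (1).

The law of $\gamma$ has support $J$. So an affine function that is nonnegative on $J$ and zero at $b$ vanishes on $J$. Hence $b$ is in the relative interior of $\operatorname{conv}J$, and K2 and K3 hold for small $\varepsilon$.

*From a certificate to a model.* By K2, each $y\in J$ has positive mass under some finitely supported probability on $J$ with mean $b$. Mix these probabilities over a dense sequence of points $y$. Pulling the mixture back along the $\Gamma_i$ gives purely atomic measures $\mu_i$ on $K_i$. Their sum $\mu$ is a probability with support $K$.

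Let $\Omega=K\times[0,1]$, with the maximum metric and the product of $\mu$ and Lebesgue measure. We label its points by atoms. If $\mu\{z\}>0$, divide the fiber over $z$ into intervals of lengths $\mu_i\{z\}/\mu\{z\}$ with labels $i$, omitting those of length zero. Label any other fiber by the least $i$ with $z_i=0$. Finally take disjoint countable dense sets $Q_i\subset[0,1]$, and relabel $\{z\in K:z_i=0\}\times Q_i$ by $i$.

The closure of atom $i$ is now $\{z\in K:z_i=0\}\times[0,1]$. By K1 it is nonempty, and $r_i(z,t)=z_i$. So all terms have the values used in K3. This model is compact, metric and fully supported.

*The complexity.* Fix $\varepsilon$, and fix which $K_i$ are nonempty. Under the Hausdorff metric, the tuples $((K_i),b)$ form a compact space. It has computable finite nets consisting of finite rational data. Consider the sum of

$$\max_{z\in K,\,j}\ \min_{z'\in K}\big(z'_j+\max(0,\|z-z'\|_\infty-z_j)\big),\qquad \max_{y\in J}\operatorname{dist}\big(b+\varepsilon(b-y),\operatorname{conv}J\big),$$

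and the amounts by which the inequalities in K3 fail. This sum is nonnegative and vanishes exactly on certificates. It is computable on finite rational data and has a computable Lipschitz constant. Its minimum is therefore a uniformly computable real, and the statement that the minimum is zero is $\Pi^0_1$. Quantifying over $\varepsilon$ and the finite choices gives a $\Sigma^0_2$ statement. □

### 6.3 The role of the assumptions

Two small-model arguments show that neither the symbol $D$ nor full support can be omitted.

**Theorem 11.**

1. *For $\mathcal L^{ED,Pr}$, validity over fully supported spaces coincides with validity over all spaces, and is decidable.*
2. *For $\mathcal L^{ED,D,Pr}$, validity over all spaces is decidable.*

*Proof.* By Tarski's theorem it suffices to find equivalent models of computably bounded size, fully supported in the first case. Take any model and use the notation of Lemma 10.

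For the first part, let $q(i,I)$ be the product measure of the set of $(x,t)\in\Omega\times[0,1)$ such that $x$ is in atom $i$ and $\{j:r_j(x)\le t\}=I$. For each $I$ with $\sum_iq(i,I)>0$, take a cluster of points $(i,I)$, $i\in I$. The point $(i,I)$ lies in atom $i$ and has mass $q(i,I)$. Distances are $0$ within a cluster and $1$ between clusters. This variant of Lee's construction is fully supported and preserves $ED$ and $Pr$.

For the second part, let $L_i$ be the closure of the image of atom $i$ under $r$. Give the disjoint union of the $L_i$ the maximum-norm pseudometric. A point $z$ has distance $z_j$ from $L_j$, and the distance between $L_i$ and $L_j$ is that between the original atoms. By Carathéodory's theorem, the mean of $\gamma$ is a convex combination of at most $n+2^n$ vectors $\Gamma_i(z)$ with $z\in L_i$. Keep these points with their weights. Add, with no further mass, a nearest point of every $L_j$ to each of them, and a closest pair for every $L_i,L_j$. All terms are preserved. □

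## 7 Discussion

On fully supported spaces, expected distance and probability together are decidable. Adding set distance makes validity as hard as deciding whether a program halts on all inputs. The two degrees in Theorem 8 differ, so some formula has a fully supported model but no finite one. Best bounds cannot be computed either. For a fresh $Q$, the consistent premise $\Phi_n\vee(ED(Q)=0)$ has best upper bound $1$ or $0$ for $ED(Q)$, according to whether $n\in H$.

The decidability in the second part of Theorem 11 depends on letting null sets affect distances. Suppose instead that $r_A$ and $D$ are defined by essential infima, on arbitrary separable spaces. Delete from each atom the points outside the support of $P$ restricted to that atom. This removes a null set and leaves a fully supported model, in which the essential distances are the ordinary ones. On the grids nothing changes. So the reduction of Theorem 7 applies, and this logic is not recursively axiomatizable either.

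Lee proposed expected distance as a way to express second-order uncertainty. Probability simplices under total variation have type I, so Theorem 7 covers this application when $D$ is present, the prior has full support, and propositions range over Borel sets of distributions. For a single space, such as the simplex or the unit interval, we have proved only $\Pi^0_1$-hardness, and we leave the exact degree open.
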